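# On the Verification Complexity of Deterministic Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many function values a deterministic verifier, helped by an untrusted prover, needs in order to confirm that a point is stationary for a convex $L$-Lipschitz function on $\mathbb R^d$. Kalavasis, Stavropoulos and Zampetakis verify $(\epsilon,\delta)$-Goldstein stationarity with $O(\min\{d,L^2/\epsilon^2\})$ gradients. We prove that with function values, and an arbitrarily small slack in the radius, the complexity is $\Theta(d\cdot\min\{d,L^2/\epsilon^2\})$. In contrast, any single subgradient can be certified to arbitrary accuracy with $O(d\log d)$ values, even at a point of nondifferentiability. At high accuracy, near Clarke stationarity is therefore almost quadratically easier to verify than the weaker Goldstein property, and weak verification is separated from strong verification. Finally, for $d\ge2$ and $\epsilon/L$ below an absolute constant, verifying a *uniform* Goldstein point of a convex function takes $(\Theta(\sqrt d\,L/\epsilon))^{(d-1)/2}$ queries, with or without gradients. The earlier lower bound was $\Omega(2^d)$, for nonconvex functions and value queries only.

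## 1 Introduction

Let $\mathcal C_d(L)$ be the class of convex, $L$-Lipschitz functions on $\mathbb R^d$ that are bounded below. For $f\in\mathcal C_d(L)$, consider the problem

$$\inf_{x\in\mathbb R^d}f(x).\tag{1}$$

Suppose that an untrusted party claims to have an approximate solution. Kalavasis, Stavropoulos and Zampetakis (henceforth KSZ) studied how many oracle queries a deterministic verifier needs to check such a claim when $f$ is nonconvex. We show that the question is nontrivial already for convex functions, and that its answer depends sharply on the solution concept. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B(x,r)$ is a closed ball.

**Clarke and Goldstein Stationary Points.** One can ask for a small subgradient nearby, or only for a small average of nearby subgradients (Goldstein, 1977).

**Definition 1.** *A point $x$ is **$\delta$-near Clarke $\epsilon$-stationary** if some $y\in\mathbb B(x,\delta)$ has a subgradient of norm at most $\epsilon$. It is **Goldstein $(\epsilon,\delta)$-stationary** if $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B(x,\delta)}\partial f(y)$ contains a vector of norm at most $\epsilon$.*

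**Uniform Goldstein Stationary Points.** Randomized smoothing leads to a third notion. Like the first, it implies Goldstein stationarity (Lin et al., 2022).

**Definition 2.** *Let $f_\delta(x)$ be the average of $f$ over $\mathbb B(x,\delta)$. The point $x$ is **uniformly $(\epsilon,\delta)$-stationary** if $\|\nabla f_\delta(x)\|\le\epsilon$.*

**Main Questions.** KSZ use Carathéodory's theorem to verify Goldstein stationarity with $O(\min\{d,L^2/\epsilon^2\})$ gradients. For a convex function, each gradient can be replaced by $2d+1$ values. This looks wasteful, because convexity lets one value constrain the gradients at all points at once.

**Q1.** *Can the gradients in a Carathéodory certificate share their function values?*

KSZ obtain their lower bounds through *weak* verification, where the prover chooses the point. Weak verification reduces to *strong* verification, where the point is given.

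**Q2.** *Can weak verification be substantially easier than strong verification?*

Their $\Omega(2^d)$ bound for uniform stationarity uses a linear function with holes, which is far from convex.

**Q3.** *Does convexity make uniform stationarity tractable?*

**Our Contribution.** We answer all three questions for $0<\epsilon<L$, in the model of Section 2.

**Result I (Section 3).** Sharing saves at most a constant factor.

**Theorem 1** (Informal, see Corollary 1). *On $\mathcal C_d(L)$, strongly verifying Goldstein stationarity, with an arbitrarily small slack in the radius, takes $\Theta(d\min\{d,L^2/\epsilon^2\})$ values. A verifier that uses $N_0$ values and $N_1$ gradients needs $N_0+dN_1=\Omega(d\min\{d,L^2/\epsilon^2\})$.*

In particular, the certificate length of KSZ is optimal even for convex functions.

**Result II (Section 4).** Sharing is very effective when the subgradients all belong to one point.

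**Theorem 2** (Informal, see Corollary 2). *On $\mathcal C_d(L)$, $O(d\log(2\min\{d,L/\epsilon\}))$ values suffice to weakly verify Goldstein stationarity, and to strongly verify near Clarke stationarity with an arbitrarily small slack in the radius. At least $d+1$ values are necessary.*

For $\epsilon\le L/\sqrt d$, the weaker Goldstein property thus costs $\Theta(d^2)$ values at a given point, while the stronger Clarke property costs $O(d\log d)$. We do not know whether the logarithm is needed.

**Result III (Section 5).** Uniform stationarity remains superexponentially hard.

**Theorem 3** (Informal, see Corollary 3). *For $d\ge2$ and $\epsilon/L$ below an absolute constant, weak and strong verification of uniform stationarity on $\mathcal C_d(L)$ take $(\Theta(\sqrt d\,L/\epsilon))^{(d-1)/2}$ queries, with or without gradients.*

### 1.1 Prior Work

Goldstein points of Lipschitz functions can be found efficiently by randomized algorithms (Zhang et al., 2020). For deterministic algorithms, the linear lower bound of Jordan et al. (2023) was made exponential by Kornowski (2026) and by Ding & Yuan (2026). Their hard functions vanish at all queries, so they also fool zeroth-order verifiers. Those functions are nonconvex and give no bound for $\mathcal C_d(L)$.

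For convex problems, Nemirovski et al. (2010) study accuracy certificates built from subgradients. Minimization over a ball from exact values has nearly quadratic complexity in $d$ at inverse-polynomial accuracy. See Protasov (1996) for the upper bound, and Kerger (2026) and Zhang et al. (2026) for lower bounds. These results concern algorithms without a prover. To our knowledge, no superlinear lower bound was known for certificates made of values of a convex function. Our construction starts from the maximum of coordinates used by Nemirovski & Yudin (1983).

Result II uses a version, for general convex bodies, of the two-point case of a theorem of Dobbins (2015) on polytopes. We adapt the one-skeleton proof of Blagojević et al. (2019). Paths in the one-skeleton of a convex body go back to Larman & Rogers (1970), and the smallness of singular sets to Anderson & Klee (1952).

Result III is related to deterministic integration of convex functions. There, the rate in fixed dimension (Katscher et al., 1996) and the curse of dimensionality (Hinrichs et al., 2011) are known. Our upper bound is an oracle version of the approximation method of Dudley (1974) and Bronshtein & Ivanov (1975).

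## 2 Setup and Problem Definition

**Black-Box Oracle Access.** A value query at $x$ returns $f(x)$. A first-order query also returns an arbitrary element of $\partial f(x)$. Queries, answers and messages are exact, and only queries are counted. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Verification Complexity.** Verifiers are deterministic, know $d,L,\epsilon,\delta$, and are promised that $f\in\mathcal C_d(L)$.

**Definition 3** (Strong Verification). *A strong verifier receives a point $x^\star$.*

- *(Completeness) If $x^\star$ is Goldstein $(\epsilon/2,\delta')$-stationary for some $\delta'<\delta$, then some prover makes it accept.*
- *(Soundness) If $x^\star$ is not Goldstein $(\epsilon,\delta)$-stationary, then no prover makes it accept.*

*The same definition applies to near Clarke stationarity, and to uniform stationarity with $\delta'=\delta$.*

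**Definition 4** (Weak Verification). *A weak verifier either rejects or outputs a point. For every $f$, some prover makes it output a point. Every point it outputs is $(\epsilon,\delta)$-stationary in the relevant sense.*

These are the definitions of KSZ with two changes. We drop the upper bound on $f$, since bounded convex functions are constant. We require $\delta'<\delta$ because a subgradient on the boundary of a ball need not be visible from inside it. Our lower bounds also hold under their completeness condition. Stationary points always exist, so a strong verifier gives a weak one.

All our lower bounds use the same observation. If a verifier accepts $f$, and $\tilde f\in\mathcal C_d(L)$ is consistent with the answers it received, then the same messages make it accept $\tilde f$.

**Lemma 1.** *On $f\equiv0$, an accepting run that uses only values makes at least $d+1$ queries.*

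*Proof.* Any $d$ points lie on a hyperplane $\langle v,x\rangle=b$ with $\|v\|=1$. The function $\max\{L(\langle v,x\rangle-b),-M\}$ vanishes there. For large $M$, its gradient is $Lv$ throughout $\mathbb B(x^\star,2\delta)$. □

**Notation.** For a finite set $S$ and $p\in S$, let

$$G_f(S,p)=\{w:\ f(p)+\langle w,q-p\rangle\le f(q)\text{ for all }q\in S\}.$$

This polyhedron contains $\partial f(p)$ and is determined by the values on $S$. We write $h_K$ for the support function of $K$. The Huber function is

$$H_R(z)=\max_{\|\zeta\|\le R}\big(\langle\zeta,z\rangle-\tfrac12\|\zeta\|^2\big).$$

Its gradient is the projection of $z$ onto $\mathbb B(0,R)$.

## 3 Verification Lower Bounds for Goldstein Stationarity

The upper bound comes from the exact and approximate Carathéodory theorems. The latter is due to Maurey (see Barman, 2015).

**Fact 1.** *Let $V\subseteq\mathbb B(0,M)\subset\mathbb R^d$ and $g\in\operatorname{conv}V$. Then $g$ is a convex combination of $d+1$ points of $V$. For each $t\ge1$, it is within $M/\sqrt t$ of an average of $t$ points of $V$.*

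The matching lower bound uses one function for all accuracies.

**Theorem 4** (Construction for Goldstein Stationarity). *There are absolute constants $c_0>0$ and $d_0$ with the following property. For $d\ge d_0$ there is a differentiable $f\in\mathcal C_d(3)$ for which the origin is Goldstein $(0,1)$-stationary. Moreover, for all finite sets $S_0,S_1$ with $Q:=1+|S_0|/d+|S_1|\le c_0d$, some $\tilde f\in\mathcal C_d(3)$ satisfies:*

1. *$\tilde f=f$ on $S_0\cup S_1$, and $\nabla f(p)\in\partial\tilde f(p)$ for $p\in S_1$.*
2. *Every vector in $\partial_2\tilde f(0)$ has norm at least $c_0/\sqrt Q$.*

The function $\tilde f$ is a maximum of tilted tangent planes of $f$. A plane can be tilted in proportion to the radius needed to collect $\Omega(d)$ queries around it, measured essentially in gradient space. A covering argument finds $O(Q)$ queries that approximate every gradient that matters, each to within twice its radius. So few gradients cannot average to a small vector, and the tilts pay for the approximation errors. The proof is in Appendix A.

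**Corollary 1.** *Let $0<\epsilon<L$ and $\delta>0$. Strongly verifying Goldstein stationarity on $\mathcal C_d(L)$ takes $\Theta(d\min\{d,L^2/\epsilon^2\})$ values. For every strong verifier, there is an instance with a $(0,\delta/2)$-stationary $x^\star$ on which every accepting run, with $N_0$ value queries and $N_1$ first-order queries, satisfies*

$$N_0+dN_1\ge c\,d\min\{d,L^2/\epsilon^2\}.$$

*Proof.* For the lower bound, run the verifier at $x^\star=0$ on $x\mapsto\frac{L\delta}{6}f(2x/\delta)$, with $f$ from Theorem 4. Soundness forces $Q>c_0d$ or $c_0/\sqrt Q\le3\epsilon/L$. This proves the claim when $\min\{d,L^2/\epsilon^2\}$ exceeds a large constant. Otherwise take $f\equiv0$, where Lemma 1 gives $N_0+dN_1\ge d$.

For the upper bound, the prover sends points $p_i\in\mathbb B(x^\star,\delta)$, convex weights $\lambda_i$ and a step $s>0$. The verifier queries the sets $S_i=\{p_i,p_i\pm se_1,\dots,p_i\pm se_d\}$. It accepts if $\sum_i\lambda_iG_f(S_i,p_i)\subseteq\mathbb B(0,\epsilon)$. This is sound, because each polyhedron contains a subgradient at $p_i$.

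Every subgradient is a convex combination of limits of gradients. In the completeness case, some convex combination of gradients at differentiability points in $\mathbb B(x^\star,\delta)$ therefore has norm at most $5\epsilon/8$. By Fact 1, $\min\{d+1,\lceil64L^2/\epsilon^2\rceil\}$ of them give norm at most $3\epsilon/4$. As $s\to0$, each box $G_f(S_i,p_i)$ shrinks to $\nabla f(p_i)$, so the verifier accepts for small $s$. □

## 4 Verification via Halving of Faces

Let $g\in\partial f(y)$, where $f$ has a kink at $y$. Finite differences at $y$ do not identify $g$, and writing $g$ as an average of $d+1$ nearby gradients costs order $d^2$ values. We show that these gradients can be chosen so that they share almost all of their queries.

**Definition 5.** *A **$\tau$-certificate** for $g$ is a finite family $(\lambda_i,p_i,g_i,S_i)$, with convex weights $\lambda_i$ and finite sets $S_i\ni p_i$, such that*

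$$\|w-g_i\|<\tau\ \text{ for all $i$ and all }w\in G_f(S_i,p_i),\qquad\Big\|\sum_i\lambda_ig_i-g\Big\|<\tau.$$

**Theorem 5** (Certifying a Subgradient). *Let $f:\mathbb R^d\to\mathbb R$ be convex, $g\in\partial f(y)$ and $\tau,r>0$. There is a $\tau$-certificate for $g$ with all $S_i\subset\mathbb B(y,r)$, in which the union of any $t\ge1$ of the sets $S_i$ has at most $4d\log_2t+14d$ points.*

Up to an arbitrarily small error, $g$ is the midpoint of two points in faces of $\partial f(y)$ of half the dimension. Passing to a face costs two queries for each dimension lost, and these queries serve every gradient later used within that face. The recursion therefore costs $O(d)$ queries per level. The proof is in Appendix B.

**Corollary 2.** *Let $0<\epsilon<L$ and $\delta>0$. On $\mathcal C_d(L)$, strong verification of near Clarke stationarity and weak verification of Goldstein stationarity each take at least $d+1$ and at most $O(d\log(2\min\{d,L/\epsilon\}))$ values.*

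*Proof.* The lower bound is Lemma 1. For the upper bound, the prover sends $y$ and $r>0$ with $\|y-x^\star\|+8Lr/\epsilon\le\delta$. It also sends convex weights $\lambda_i$ and points $p_i\in S_i\subset\mathbb B(y,r)$. The verifier accepts if $\sum_i\lambda_iG_f(S_i,p_i)\subseteq\mathbb B(0,3\epsilon/4)$.

For soundness, pick $w_i\in\partial f(p_i)$ and let $\bar w=\sum_i\lambda_iw_i$. Averaging the subgradient inequalities gives

$$f(x)\ge f(y)+\langle\bar w,x-y\rangle-2Lr\qquad\text{for all }x.\tag{2}$$

Let $z$ minimize $f+\epsilon\|\cdot-y\|$. Then $f$ has a subgradient of norm at most $\epsilon$ at $z$. Since $\|\bar w\|\le3\epsilon/4$, (2) gives $\|z-y\|\le8Lr/\epsilon$, so $z\in\mathbb B(x^\star,\delta)$.

For completeness, let $\|y-x^\star\|<\delta$ and $g\in\partial f(y)$ with $\|g\|\le\epsilon/2$. Apply Theorem 5 with $\tau=\epsilon/16$ and small $r$. Each $g_i$ has norm at most $2L$. By Fact 1, we can keep $t\le\min\{d+1,\lceil256L^2/\epsilon^2\rceil\}$ indices and reweight them, moving $\sum_i\lambda_ig_i$ by at most $\epsilon/8$. The test passes, since $\epsilon/2+2\tau+\epsilon/8=3\epsilon/4$.

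For weak verification, the prover also chooses $x^\star=y$, a minimizer of $f+\frac\epsilon2\|\cdot\|$. □

**Remark 1.** Suppose that $y$ minimizes $f$ over a ball, and let $g$ be the subgradient in its optimality condition. By (2) with $t=d+1$, $O(d\log d)$ values near $y$ certify its optimality over that ball to any prescribed accuracy.

## 5 Verification Complexity of Uniform Stationarity

With $u$ uniform on the unit sphere, the divergence theorem gives

$$\nabla f_1(x)=d\,\mathbb E[f(x+u)\,u].\tag{3}$$

Since $\mathbb E|\langle u,v\rangle|\le1/\sqrt d$ for unit $v$, changing $f$ by at most $\eta$ changes (3) by at most $\sqrt d\,\eta$. The next theorem shows that convex perturbations attain this amplification, up to a constant.

**Theorem 6** (Construction for Uniform Stationarity). *Let $d\ge2$, $0<\epsilon\le1/768$, and*

$$f(x)=d^{-1/2}H_4(\sqrt d\,x_1)+H_4(x)\in\mathcal C_d(8).$$

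*Let $x^\star$ be uniformly $(\epsilon,1)$-stationary for $f$, and let $|S|\le(c\sqrt d/\epsilon)^{(d-1)/2}$. There is $\tilde f\in\mathcal C_d(8)$ that equals $f$ on a neighborhood of $S$ and for which $x^\star$ is not uniformly $(\epsilon,1)$-stationary.*

The second term of $f$ leaves room to lower the function between queries. The first lets us switch this lowering off across a slab of width $1/\sqrt d$, the scale at which the sphere concentrates. The upper bound rests on the following reconstruction result.

**Theorem 7.** *For $d\ge2$ and $0<\eta\le1$, a deterministic algorithm recovers any nonempty compact convex $K\subseteq\mathbb B(0,1)$ to Hausdorff distance $\eta$ from $(C/\eta)^{(d-1)/2}$ values of $h_K$.*

Both theorems are proved in Appendix C.

**Corollary 3.** *Let $d\ge2$, $\delta>0$ and $0<\epsilon\le cL$. On $\mathcal C_d(L)$, weakly or strongly verifying uniform stationarity requires $(c\sqrt d\,L/\epsilon)^{(d-1)/2}$ queries, even with a first-order oracle. Both tasks can be solved with $(C\sqrt d\,L/\epsilon)^{(d-1)/2}$ values, and the strong verifier needs no prover.*

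*Proof.* The lower bound follows by rescaling Theorem 6. For the upper bound, take $L=\delta=1$ and $x^\star=0$. For each unit $u$, pick $g_u\in\partial f(u)$ and put $a_u=f(u)-f(0)-\langle g_u,u\rangle+2\in[0,2]$. Let $K\subseteq\mathbb B(0,3)$ be the closed convex hull of the balls $\mathbb B(g_u,a_u)$.

The subgradient inequality shows that $h_K=f-f(0)+2$ on the unit sphere. Values of $f$ therefore give values of $h_K$. Theorem 7, applied to $K/3$, determines $f$ on the sphere to within $\epsilon/(4\sqrt d)$. By (3), it determines $\nabla f_1(0)$ to within $\epsilon/4$. Accept if the estimate has norm at most $3\epsilon/4$. □

**Remark 2.** The vector $d\,\mathbb E[h_K(u)u]$ is the Steiner point of $K$. The same reduction shows that deterministically estimating it within $\epsilon\le c$, for $K\subseteq\mathbb B(0,1)$ and $d\ge2$, takes $(\Theta(\sqrt d/\epsilon))^{(d-1)/2}$ values of $h_K$.

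## A Proof of Theorem 4

**The function.** Let $k=\lfloor d/2\rfloor$, $m=d-k-1$ and $\gamma=1/25$. Write points as $(x,z)\in\mathbb R^{k+1}\times\mathbb R^m$, with basis $e_0,\dots,e_k$ in the first factor. For $g\in D=\operatorname{conv}\{\gamma e_0,e_1,\dots,e_k\}$, put

$$T_g(x)=\langle g,x\rangle-\frac12\sum_{i=1}^k\langle g,e_i\rangle-\frac14\|g\|^2,\qquad\varphi(x)=\max_{g\in D}T_g(x).$$

The maximizer is unique and equals $\nabla\varphi(x)$. Strong concavity in $g$ gives

$$\varphi(x)-T_g(x)\ge\tfrac14\|g-\nabla\varphi(x)\|^2.\tag{4}$$

The optimality conditions give $\nabla\varphi(0)=\gamma e_0$ and $\nabla\varphi(e_i)=e_i$ for $i\ge1$. With $\bar g=\frac1k\sum_{i\ge1}e_i$, define

$$f(x,z)=\varphi(x)-\langle\bar g,x\rangle+\gamma H_7(z).$$

This function is convex, differentiable and $3$-Lipschitz. Its gradients at the points $(e_i,0)$, $i\ge1$, average to zero. Hence $f$ is bounded below and the origin is $(0,1)$-stationary.

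**Local radii.** Let $n=\lfloor m/2\rfloor$. Form a list $P$, counted with repetitions, that contains:

- each point of $S_0$ once;
- the origin and each point of $S_1$, each repeated $n+1$ times;
- the *shadow* $(x,0)$ of each $(x,z)\in S_0\cup S_1$.

For large $d$ we have $|P|\le10Q(n+1)$. For an entry $p=(x_p,z_p)$, let $g_p=\nabla\varphi(x_p)$ and $\xi_p=(g_p,z_p)$. Call $p$ *relevant* if $\|g_p\|\ge\gamma/2$ and $\|z_p\|\le5$. The origin is relevant.

For relevant $p$, let $r_p$ be the least radius such that $\mathbb B(\xi_p,r_p)$ contains $\xi_q$ for at least $n+1$ entries $q$. The copies of the origin give $r_p\le6$. Also $r_p=0$ if $p$ is the origin or lies in $S_1$. The subspace

$$V_p=\{z_q-z_p:\ q\in P,\ \|\xi_q-\xi_p\|<r_p\}^\perp\subseteq\mathbb R^m$$

has dimension at least $m-n\ge m/2$.

Scan the relevant entries in order of increasing $r_p$. Select an entry as a *center* if its ball is disjoint from the balls of all earlier centers. Each ball holds at least $n+1$ entries, so the number $J$ of centers satisfies $1\le J\le10Q$. Every relevant $p$ has a center $\hat p$ with

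$$\|\xi_p-\xi_{\hat p}\|\le2r_p.\tag{5}$$

**The tilts.** Let $\Pi_p$ be the orthogonal projection onto $V_p$. We claim that some unit vector $w\in\mathbb R^m$ satisfies, for all relevant $p$,

$$\langle w,z_{\hat p}\rangle=0,\qquad\|\Pi_pw\|^2\ge\tfrac14,\qquad|\langle w,z_p-z_{\hat p}\rangle|\le\tfrac1{200}\|z_p-z_{\hat p}\|.\tag{6}$$

For small $c_0$ we have $J\le m/10$. Let $Y$ be the orthogonal complement of the $z$-components of the centers. Then $\dim Y\ge0.9m$ and $\dim(V_p\cap Y)\ge0.4m$. Draw $w$ uniformly from the unit sphere of $Y$. By concentration on the sphere, each of the last two conditions in (6) fails with probability at most $Ce^{-cd}$. There are $O(d^2)$ entries, so a union bound proves the claim for $d\ge d_0$.

Put $t_p=\frac{r_p}{6}\Pi_pw$ for relevant $p$, and $t_p=0$ otherwise. Thus $\|t_p\|\le1$. Define

$$\ell_p(x,z)=f(p)+\langle\nabla f(p),(x,z)-p\rangle+\gamma\langle t_p,z-z_p\rangle,\qquad\tilde f=\max\Big\{\max_{p\in P}\ell_p,\ -M\Big\}.$$

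Here $M$ is so large that the constant piece is inactive on $P\cup\mathbb B(0,2)$. All slopes have norm at most $2+8\gamma$, so $\tilde f\in\mathcal C_d(3)$.

**Consistency.** We show that $\ell_p(q)\le f(q)$ for all $p,q\in P$. If $t_p=0$, this is convexity. Otherwise write $t=t_p$ and $b=z_q-z_p$. For $\|s\|\le2$, the vector $\zeta=z_p+s$ is admissible in the definition of $H_7(z_q)$. Together with (4), this gives

$$f(q)-\ell_p(q)\ge\tfrac14\|g_q-g_p\|^2+\gamma\big(\langle s-t,b\rangle-\tfrac12\|s\|^2\big).$$

At least one of the following cases holds, and in each the right side is nonnegative.

1. If $\|\xi_q-\xi_p\|<r_p$, then $\langle t,b\rangle=0$. Take $s=0$.
2. If $\|g_q-g_p\|\ge r_p/2\ge3\|t\|$, take $s=t$.
3. If $\|b\|\ge r_p/2\ge3\|t\|$, take $s=2\|t\|\,b/\|b\|$. The bracket is at least $\|t\|\|b\|-2\|t\|^2$.

Since $\ell_q(q)=f(q)$, we get $\tilde f=f$ on $P$. Planes at points of $S_1$ are not tilted. This proves item 1.

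**Only relevant planes are active on $\mathbb B(0,2)$.** In this step we drop the term $-\langle\bar g,x\rangle$, which is common to all planes. For an entry that is not relevant, the plane is

$$T_{g_p}(x)+\gamma\big(\langle\zeta_p,z\rangle-\tfrac12\|\zeta_p\|^2\big),\qquad\zeta_p=\nabla H_7(z_p).$$

If $\|z_p\|>5$, then $\|\zeta_p\|>5$, and on the ball this plane is below $T_{g_p}(x)-2.5\gamma$. The plane of the shadow of $p$ is at least $T_{g_p}(x)-2\gamma$ there.

If $\|g_p\|<\gamma/2$, then $\sum_{i\ge1}\langle g_p,e_i\rangle>1/2$, and on the ball the plane is at most $3\gamma-\frac14<-3\gamma$. The plane of the origin is $\gamma x_0-\gamma^2/4\ge-3\gamma$ there.

Hence $\partial_2\tilde f(0)$ lies in the convex hull of the slopes

$$\nabla\ell_p=\big(g_p-\bar g,\ \gamma(z_p+t_p)\big),\qquad p\text{ relevant}.$$

**A separating direction.** The vectors $g_{\hat p}$ of the $J$ centers have nonnegative coordinates and norm at least $\gamma/2$. Every convex combination of them therefore has norm at least $\gamma/(2\sqrt J)$. Let $u$ be the unit vector along the shortest combination, so that $\langle u,g_{\hat p}\rangle\ge\gamma/(2\sqrt J)$ for every center.

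For small $c_0$ we have $\|\bar g\|=k^{-1/2}\le\gamma/(4\sqrt J)$. By (5) and (6), every relevant $p$ satisfies

$$\langle u,g_p-\bar g\rangle\ge\frac{\gamma}{4\sqrt J}-2r_p,\qquad\langle w,z_p+t_p\rangle\ge-\frac{r_p}{100}+\frac{r_p}{24}\ge\frac{r_p}{32}.$$

For $v=(\frac\gamma{64}u,w)$ the terms in $r_p$ cancel, and $\langle v,\nabla\ell_p\rangle\ge\gamma^2/(256\sqrt J)$. Since $\|v\|\le2$ and $J\le10Q$, item 2 follows. □

## B Proof of Theorem 5

For a compact convex set $K$ and $x\in K$, define the linear subspace

$$\Lambda_K(x)=\{w:\ x\pm sw\in K\text{ for some }s>0\}.$$

Its dimension is that of the smallest face of $K$ containing $x$.

**Lemma 2** (Halving). *Let $K\subset\mathbb R^k$ be compact and convex, $k\ge2$, and $g\in\operatorname{int}K$. Let $X$ be the closure of $\{x\in K:\dim\Lambda_K(x)\le\lceil k/2\rceil\}$. Then $g$ is the midpoint of two points of $X$.*

*Proof.* Translate so that $g=0$. Let $K_0=K\cap(-K)$, $h=h_{K_0}$ and $\Sigma=\{u:\dim\partial h(u)\ge2\}$.

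If $u\in\Sigma$, some projection of the convex set $u+\partial h(u)$ onto a coordinate plane has nonempty interior. So this set contains a point with two rational coordinates. The proximal map of $h$ is $1$-Lipschitz and sends that point to $u$. Thus $\Sigma$ is covered by countably many Lipschitz images of $\mathbb R^{k-2}$.

Choose $u_0$ at which $h$ is differentiable, and let $x_0=\nabla h(u_0)$. By symmetry, $\nabla h(-u_0)=-x_0$. The lines joining $u_0$ or $-u_0$ to $\Sigma$ are covered by countably many Lipschitz images of subsets of $\mathbb R^{k-1}$, so their union has measure zero. For $u_1$ outside this union, the path $[u_0,u_1]\cup[u_1,-u_0]$ avoids $\Sigma$.

Let $\Gamma$ be the union of the faces $\partial h(u)$ of $K_0$ along this path. It is connected, because $\partial h$ is upper semicontinuous with nonempty compact convex values. Each $x\in\Gamma$ lies in a face of dimension at most one. Hence $\Lambda_{K_0}(x)=\Lambda_K(x)\cap\Lambda_K(-x)$ has dimension at most one, and

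$$\dim\Lambda_K(x)+\dim\Lambda_K(-x)\le k+1.$$

One of the two summands is at most $\lceil k/2\rceil$, so the closed sets $X$ and $-X$ cover $\Gamma$. Both meet $\Gamma$, since it contains $x_0$ and $-x_0$. By connectedness, they intersect. □

For integers $j\ge-1$ and $t\ge0$, let

$$U_j(t)=\sum_{i=0}^{j+1}2^{j+1-i}\min\{t,2^i\}.$$

Comparing terms shows that, for $j\ge0$ and $t=t_1+t_2\ge1$,

$$2^{j+1}+U_{j-1}(t_1)+U_{j-1}(t_2)\le U_j(t)\le2^{j+1}(\log_2t+3).\tag{7}$$

Theorem 5 follows from the next claim with $k=d$ and $j=\lceil\log_2d\rceil$, for which $2^{j+1}\le4d$.

**Claim.** *Let $f$ be a finite convex function on a $k$-dimensional Euclidean space. Let $g\in K=\partial f(y)$ satisfy $\dim\Lambda_K(g)\le2^j$, where $j\ge-1$. For all $\tau,r>0$, there is a $\tau$-certificate for $g$ inside $\mathbb B(y,r)$ in which any $t\ge1$ of the sets have at most $2k+U_j(t)$ points in total.*

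We use induction on $j$, and for fixed $j$ on $k$. If $k=0$, the single point $y$ suffices. Let $k\ge1$.

**Case 1: $g\notin\operatorname{int}K$.** We first show that it is enough to build a certificate for the function $h=h_K$, with no restriction on its location. As $s\downarrow0$, the functions $f^s(u)=(f(y+su)-f(y))/s$ converge pointwise to $h$, and

$$G_f(y+sS,y+sp)=G_{f^s}(S,p).$$

Suppose that $G_h(S,p)$ lies in an open ball. It is nonempty and bounded, so its recession cone is trivial. The polyhedra $G_{f^s}(S,p)$ have the same constraint vectors. They are therefore uniformly bounded as $s\downarrow0$, and their limit points lie in $G_h(S,p)$. So for small $s$ they lie in the same open ball, and also $y+sS\subset\mathbb B(y,r)$.

Choose a unit vector $u$ with $\langle g,u\rangle=h(u)$. Let $\Pi$ be the projection onto $u^\perp$, and let $\phi(a)=h(u+a)$ for $a\in u^\perp$. The set $\partial\phi(0)=\Pi\,\partial h(u)$ is a translate of the face $\partial h(u)$ of $K$, which contains $g$. Hence $\dim\Lambda_{\partial\phi(0)}(\Pi g)\le2^j$.

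Let $M$ be the Lipschitz constant of $h$, and choose $r'>0$ with $(2M+\tau)r'<\tau/2$. By induction, $\Pi g$ has a $(\tau/2)$-certificate $(\lambda_i,a_i,b_i,A_i)$ for $\phi$ inside $\mathbb B(0,r')$. Put

$$p_i=u+a_i,\qquad g_i=b_i+h(u)u,\qquad S_i=(u+A_i)\cup\{0,2u\}.$$

Let $w\in G_h(S_i,p_i)$. Then $\Pi w\in G_\phi(A_i,a_i)$, so $\|\Pi w-b_i\|<\tau/2$. That polyhedron also contains a subgradient of $\phi$, so $\|\Pi w\|\le M+\tau$. Since $h(0)=0$ and $h(2u)=2h(u)$, the constraints at these two points give

$$|\langle w,u\rangle-h(u)|\le h(u)-h(p_i)+\langle\Pi w,a_i\rangle\le(2M+\tau)r'<\tau/2.$$

Thus $\|w-g_i\|<\tau$. Also $\sum_i\lambda_ig_i-g=\sum_i\lambda_ib_i-\Pi g$ has norm less than $\tau$. The two new points are common to all the sets, so any $t$ of the sets contain at most $2+2(k-1)+U_j(t)$ points.

**Case 2: $g\in\operatorname{int}K$.** Now $1\le k\le2^j$, so $j\ge0$. There are $g',g''\in K$, in faces of dimension at most $2^{j-1}$, with a convex combination within $\tau/2$ of $g$. For $k=1$, take the endpoints of $K$. For $k\ge2$, use Lemma 2.

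By induction, $g'$ and $g''$ have $(\tau/2)$-certificates with parameter $j-1$. Merging them with the weights of that combination gives a $\tau$-certificate for $g$. Take $t_1$ sets from the first and $t_2$ from the second. By (7) and $2k\le2^{j+1}$, their union has at most

$$4k+U_{j-1}(t_1)+U_{j-1}(t_2)\le2k+U_j(t_1+t_2)$$

points. □

## C Proofs of Theorems 6 and 7

### C.1 Proof of Theorem 6

Write $H=H_4$ and $\phi(s)=d^{-1/2}H_4(\sqrt d\,s)$. Then $\phi'(s)$ is $\sqrt d\,s$ clipped to $[-4,4]$.

**Location of $x^\star$.** Let $Y$ be uniform in the unit ball. Both $\mathbb E\phi'(x_1+Y_1)$ and $\mathbb E\partial_1H(x+Y)$ have the sign of $x_1$, since they are derivatives of even convex functions of $x_1$.

Suppose that $x_1\ge3/\sqrt d$. The sum $\phi'(x_1+Y_1)+\phi'(x_1-Y_1)$ is always nonnegative. It is at least $2$ when $|Y_1|\le2/\sqrt d$, which has probability at least $3/4$. So $\partial_1f_1(x)\ge3/4$. The case $x_1\le-3/\sqrt d$ is symmetric.

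If $\|x\|\ge2$, then $\langle\nabla H(x+Y),x/\|x\|\rangle\ge1$ for every $Y$, and so $\|\nabla f_1(x)\|\ge1$. We conclude that $|x_1^\star|<3/\sqrt d$ and $\|x^\star\|<2$.

**The perturbation.** Let $\eta=96\epsilon/\sqrt d\le1/(8\sqrt d)$ and $\rho=\sqrt{2\eta}$. Let $\ell_a$ be the tangent plane of $f$ at $a$, and define

$$A=\{a:a_1\ge x_1^\star\}\cup\bigcup_{p\in S}\mathbb B(p,\rho),\qquad\tilde f=\max\Big\{f-\eta,\ \sup_{a\in A}\ell_a\Big\}.$$

Then $\tilde f\in\mathcal C_d(8)$, $\tilde f\le f$, and $\tilde f=f$ on $A$.

Let $x=x^\star+u$ with $\|u\|=1$, so that $\|x\|\le3$. Since $\phi'$ is $\sqrt d$-Lipschitz and $H$ is quadratic at $x$,

$$f(x)-\ell_a(x)\ge\frac{(\phi'(x_1)-\phi'(a_1))^2}{2\sqrt d}+\frac12\|x-\nabla H(a)\|^2.\tag{8}$$

Call $u$ *good* if $u_1\le-1/(2\sqrt d)$ and $\|x-\nabla H(p)\|\ge2\rho$ for all $p\in S$. Fix a good $u$. If $a_1\ge x_1^\star$, then $\phi'(a_1)-\phi'(x_1)\ge1/2$, so the first term of (8) is at least $\eta$. If $a\in\mathbb B(p,\rho)$, the second term is at least $\eta$. Hence $\tilde f(x)=f(x)-\eta$.

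We have $\mathbb E[du_1^2]=1$ and $\mathbb E[(du_1^2)^2]\le3$. The Paley–Zygmund inequality and symmetry give $\Pr[u_1\le-1/(2\sqrt d)]\ge3/32$. A ball of radius $2\rho$ covers at most a fraction $(C\rho)^{d-1}$ of a unit sphere. For small $c$, the bound on $|S|$ gives $|S|(C\rho)^{d-1}\le1/32$. So $u$ is good with probability at least $1/16$.

The difference $f-\tilde f$ is nonnegative, and it vanishes at $x^\star+u$ when $u_1\ge0$. By (3),

$$\partial_1\tilde f_1(x^\star)-\partial_1f_1(x^\star)\ge d\cdot\eta\cdot\frac1{2\sqrt d}\cdot\frac1{16}=3\epsilon.$$

Therefore $\|\nabla\tilde f_1(x^\star)\|\ge2\epsilon$. □

### C.2 Proof of Theorem 7

We use a standard covering estimate.

**Lemma 3.** *Let $W\subset\mathbb R^d$ be a convex body and $0<\lambda<1$. Some $T\subset W$ with $|T|\le(4/\lambda)^d$ meets $(1-\lambda)u+\lambda W$ for every $u\in W$.*

*Proof.* The average of $\operatorname{vol}(W\cap(2a-W))$ over $a\in W$ is $2^{-d}\operatorname{vol}W$. After a translation, $W_0=W\cap(-W)$ has at least this volume. Take a maximal $T\subset(1-\lambda)W$ for which the sets $t+\frac\lambda2W_0$ are disjoint. They lie in $W$, which bounds $|T|$. By maximality, $T$ meets $(1-\lambda)u+\lambda W_0$ for every $u\in W$. □

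Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb B(0,1)$ consistent with the answers so far. Suppose that its Hausdorff diameter is at most $\sigma$; initially $\sigma=2$. We halve this bound with $(C/\sigma)^{(d-1)/2}$ queries. Summing a geometric series then proves the theorem.

**The queries.** Let $\mathcal N$ be a $\frac12\sqrt\sigma$-net of the sphere $\|y\|=2$, with $|\mathcal N|\le(C/\sigma)^{(d-1)/2}$. Define

$$\psi_K(y)=\tfrac12\operatorname{dist}(y,K)^2=\max_u\Phi_{K,y}(u),\qquad\Phi_{K,y}(u)=\langle u,y\rangle-h_K(u)-\tfrac12\|u\|^2.$$

The maximizer is $y-\pi_K(y)$, where $\pi_K$ is the projection onto $K$. For $\|y\|=2$ it lies in $\mathbb B(0,3)$.

Fix $\hat K\in\mathcal K$. For each $y\in\mathcal N$, form the convex body

$$W=\{u\in\mathbb B(0,3):\ \Phi_{\hat K,y}(u)\ge\psi_{\hat K}(y)-6\sigma\},$$

and query the support function on the set $T$ of Lemma 3 with $\lambda=1/48$. This takes at most $192^d|\mathcal N|\le(C/\sigma)^{(d-1)/2}$ queries in total, since $d\ge2$.

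For $K\in\mathcal K$ we have $|\Phi_{K,y}-\Phi_{\hat K,y}|\le3\sigma$ on $\mathbb B(0,3)$. So $W$ contains the maximizer of $\Phi_{K,y}$, and $\Phi_{K,y}\ge\psi_K(y)-12\sigma$ on $W$. By concavity,

$$\psi_K(y)-\sigma/4\le\max_T\Phi_{K,y}\le\psi_K(y).$$

The middle quantity is determined by the answers. If $K$ and $K'$ both remain consistent, then $F=\psi_{K'}-\psi_K$ is therefore at most $\sigma/4$ on $\mathcal N$.

**From the net to the sphere.** Let $y^*$ maximize $F$ on the sphere. The gradient $\nabla F(y^*)=\pi_K(y^*)-\pi_{K'}(y^*)$ is parallel to $y^*$ and has norm at most $2$. Hence $\langle\nabla F(y^*),y-y^*\rangle\ge-\frac12\|y-y^*\|^2$ for $y$ on the sphere. Since $\psi_{K'}$ is convex and $\nabla\psi_K$ is $1$-Lipschitz,

$$F(y)\ge F(y^*)-\|y-y^*\|^2.$$

Taking the point $y\in\mathcal N$ nearest to $y^*$ gives $F(y^*)\le\sigma/2$.

Finally, let $x\in K$ have distance $s>0$ from $K'$. The ray from $\pi_{K'}(x)$ through $x$ meets the sphere at a point $y$ with $b=\|y-x\|\ge1$. Then

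$$\sigma/2\ge F(y)\ge\tfrac12(s+b)^2-\tfrac12b^2\ge s.$$

Exchanging $K$ and $K'$ shows that their Hausdorff distance is at most $\sigma/2$. □
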